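# Blind Separation of Two Sources Under Asymmetric Contamination: A Sixth-Root Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the blind separation of two sources that follow a nominal pair of independent laws except, with probability at most $\epsilon$, when they follow a second, unknown independent pair. Moustakides, Salib and Basioti showed that adaptive separation can survive such contamination when all the laws are symmetric. We determine the cost of removing the symmetry. Suppose that $\epsilon$ is small and that the nominal pdfs lie near a pair satisfying an explicit non-degeneracy condition, as Laplace, uniform, logistic and Student pdfs do. Then the minimax cross-talk after $N$ i.i.d. samples is of order $N^{-1/2}+\min\{\epsilon,N^{-1/6}\}$. For fixed $\epsilon>0$ the order is $N^{-1/6}$ even when the nominal pdfs are symmetric, and $N^{-1/2}$ when the contamination is symmetric too. We also give lower bounds for several contaminating pairs. With two such pairs no method does better than $N^{-1/11}$, which is slower than the classical rate for three-component mixtures.

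## I. Introduction and Background

In two-channel blind source separation (BSS) one observes $X_t=\mathbf AS_t$, $t=1,\dots,N$. The invertible $2\times2$ matrix $\mathbf A$ is unknown, and we take the source vectors $S_t$ to be i.i.d. with an unknown pdf $f$. An estimate $\mathbf B$ of $\mathbf A^{-1}$ is good when $\mathbf C=\mathbf{BA}$ is nearly *non-mixing*, that is, diagonal or anti-diagonal. We measure the error by the *cross-talk*

$$\ell(\mathbf C)=\min\Big\{1,\ \Big|\frac{c_{12}}{c_{11}}\Big|+\Big|\frac{c_{21}}{c_{22}}\Big|,\ \Big|\frac{c_{11}}{c_{12}}\Big|+\Big|\frac{c_{22}}{c_{21}}\Big|\Big\},$$

where a ratio with zero denominator is infinite. For suitably non-Gaussian independent sources, errors of order $N^{-1/2}$ are attainable [3].

Moustakides, Salib and Basioti [1] pointed out that independence is destroyed by a perturbation as mild as

$$f(s_1,s_2)=(1-\epsilon')f_1(s_1)f_2(s_2)+\epsilon' g_1(s_1)g_2(s_2),\tag{1}$$

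and asked whether separation is destroyed with it. We call $(f_1,f_2)$ the *nominal* pair and $(g_1,g_2)$ the *contaminating* pair. Generalizing [2], they analyzed the updates

$$\mathbf B_t=\mathbf B_{t-1}-\mu\,\mathbf H(\mathbf B_{t-1}X_t)\mathbf B_{t-1},\tag{2}$$

where the diagonal entries of $\mathbf H$ are even, and the other two are odd, in each argument. Their findings can be summarized as follows.

**Theorem 1.** *Let $f$ be quadrantally symmetric, that is, even in each argument, and satisfy the regularity conditions of [1]. Unless $f$ is elliptical, some $\mathbf H$ gives the mean field of (2) a locally stable non-mixing equilibrium.*

*Proof.* See [1, Theorem 2]. ∎

Near such an equilibrium the convergence rate and the steady-state variance are both proportional to $\mu$ [1, Remarks 1 and 2], exactly as for independent sources. Theorem 1 covers (1) when all four factors are even. A contaminating law, however, is precisely the part of a model whose symmetry is hardest to guarantee.

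## II. Problem Formulation and Main Results

We ask how far these conclusions extend to (1) without symmetry, by any on-line or off-line method. The answer has two parts.

- For a fixed contamination level, no method has worst-case cross-talk of smaller order than $N^{-1/6}$, even if the asymmetry is confined to the contaminating pair.
- For small contamination and non-degenerate nominal sources this order is attained, with no moment or smoothness assumption on the contaminating pdfs.

Recent work on dependent components treats uncorrelated sources whose moment or cumulant tensors have prescribed zeros. This includes reflection invariance [4] and pairwise mean independence [5]. Sources of the form (1) are in general correlated, so these results do not apply. Separation algorithms for sources governed by a hidden class appear in [6], [7], without minimax rates. The contaminated Gaussian sources of [8] remain independent. Our upper bound starts from the familiar fact that a hidden class bounds the rank of a joint law; see, for example, [9].

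The closest work in method is that of Heinrich and Kahn [10]. They found the minimax rate $N^{-1/(4K-2)}$ for the parameters of a $K$-component mixture from a known one-parameter family. We follow their general plan: matching expansions for the lower bound, and minimum distance with an inverse inequality for the upper bound. In (1), however, the components are arbitrary and not even identifiable [11], and the target is $\mathbf A$. Theorem 3 shows that the two problems have different exponents for $K=3$.

Let $\mathcal M(\epsilon)$ be the set of all pdfs (1) with $0\le\epsilon'\le\epsilon$. Fix a *reference pair* of pdfs $f_1^\circ,f_2^\circ$ and a radius $0<r\le1/2$. We use the following classes.

- $\mathcal P(\epsilon)$ consists of the members of $\mathcal M(\epsilon)$ having a representation in which the distribution function of $f_i$ is uniformly within $r$ of that of $f_i^\circ$, for $i=1,2$.
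- $\mathcal P_{\rm nom}(\epsilon)$ requires in addition that $f_1,f_2$ be even.
- $\mathcal P_{\rm sym}(\epsilon)$ requires in addition that all four factors be even.
- $\mathcal P_K(\epsilon)$ is defined like $\mathcal P(\epsilon)$, with $K-1$ contaminating pairs of total weight at most $\epsilon$.

The minimax cross-talk over a class $\mathcal P$ is

$$R_N(\mathcal P)=\inf_{\hat{\mathbf B}}\ \sup_{\mathbf A,\ f\in\mathcal P}\mathsf E\big[\ell(\hat{\mathbf B}\mathbf A)\big],$$

where $\hat{\mathbf B}$ ranges over all estimators based on $X_1,\dots,X_N$. For upper bounds we need the following strengthening of non-Gaussianity, which is discussed in Section V.

**Condition A.** *For $h=f_1^\circ$ and for $h=f_2^\circ$, the ten distributions*

$$h,\ xh,\ x^2h,\ x^3h,\ x^4h,\qquad h',\ h'',\ h''',\ h'''',\qquad xh'$$

*are linearly independent. Derivatives are taken in the sense of distributions.*

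**Theorem 2.** *Assume Condition A, let $r$ be sufficiently small, and let $0\le\epsilon\le r$. Then, for all $N\ge1$,*

$$R_N(\mathcal P(\epsilon))\asymp N^{-1/2}+\min\{\epsilon,N^{-1/6}\}.\tag{3}$$

*If the reference pdfs are even, then also*

$$R_N(\mathcal P_{\rm sym}(\epsilon))\asymp N^{-1/2},\tag{4}$$

$$R_N(\mathcal P_{\rm nom}(\epsilon))\asymp N^{-1/6}\qquad(\epsilon>0).\tag{5}$$

*The constants depend only on the reference pair and on $r$, except that the lower constant in (5) also depends on $\epsilon$. The lower bounds do not require Condition A.*

**Theorem 3.** *For any reference pair, any $r$ and any $K\ge2$, there is $c>0$ such that, for all $N\ge1$ and $0\le\epsilon\le r$,*

$$R_N(\mathcal P_K(\epsilon))\ge c\min\{\epsilon,N^{-1/(4K-2)}\}.$$

*For $K=3$ the bound holds with $N^{-1/11}$ in place of $N^{-1/10}$.*

The lower bounds are proved in Section III and the upper bounds in Section IV. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

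## III. Limits on Accuracy

Write $(x,y)$ for $(s_1,s_2)$. A small leakage of the second source into the first changes $f_1(x)f_2(y)$, to first order, by $-\delta f_1'(x)\,yf_2(y)$. This term is itself a product, so one contaminating pair can imitate it. Sharing the imitation between two competing hypotheses cancels the second order as well.

### A. Two Tools

The first lemma converts perturbations of low rank into genuine contaminations.

**Lemma 1.** *Let $f_1,f_2$ be pdfs and $0<\nu\le1/2$. For $j=1,\dots,n$, let $\int u_jf_1=0$, $|u_j|\le\nu/(3n)$ and $|v_j|\le1$. Then*

$$f_1(x)f_2(y)\Big(1+\sum_{j=1}^n u_j(x)v_j(y)\Big)$$

*is a mixture of a nominal product pdf and $n$ product pdfs of total weight at most $\nu$. The nominal factors are within $\nu$ of $f_1,f_2$ in total variation.*

*Proof.* Put $w_j=\nu(1+v_j)/(2n)$, $w_0=1-\sum_{j\ge1}w_j$ and $u_0=-\sum_{j\ge1}u_j$. Then

$$1+\sum_{j\ge1}u_jv_j=(1+u_0)w_0+\sum_{j\ge1}\Big(1+u_0+\frac{2n}{\nu}u_j\Big)w_j.$$

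Each factor depending on $x$ is nonnegative and has mean one under $f_1$. Moreover $0\le w_j\le\nu/n$ for $j\ge1$, $1-\nu\le w_0\le1$, and $|u_0|\le\nu/3$. Normalizing the functions $w_jf_2$ gives the claim. ∎

For the rest of this section, fix a pair $f_1,f_2$ whose distribution functions are within $r/2$ of the reference ones, such that $f_2$ has bounded support and $|f_1^{(j)}|\le C_jf_1$ for every $j$. We obtain one by truncating $f_2^\circ$ symmetrically and convolving $f_1^\circ$ with a narrow logistic pdf. Both operations preserve evenness.

Let $D=-\partial/\partial x$. For a polynomial $F(D,y)$, write $[F]$ for the result of applying it to $f_1(x)f_2(y)$. The next lemma is Le Cam's two-point argument [12].

**Lemma 2.** *Let $m>0$ and $0<\delta\le1/4$. Let $F,G$ be polynomials whose degrees and coefficients are bounded independently of $\delta$. Suppose that $[F],[G]\in\mathcal P$, that $[G]\ge f_1f_2/2$, and that all coefficients of*

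$$F\sum_{0\le k<m}\frac{(\delta yD)^k}{k!}-G$$

*are $O(\delta^m)$. Then $R_N(\mathcal P)\ge\delta/8$ whenever $\delta\le cN^{-1/(2m)}$.*

*Proof.* Let $\mathbf T(x,y)=(x+\delta y,y)$. We compare the hypotheses $(\mathbf A,f)=(\mathbf T,[F])$ and $(\mathbf A,f)=(\mathbf I,[G])$. Under the first, an observation has pdf $[F](x-\delta y,y)$. Since $f_1(x-u)\le e^{C_1|u|}f_1(x)$, Taylor's formula gives

$$\big|[F](x-\delta y,y)-[G](x,y)\big|\le C\delta^mf_1(x)f_2(y).$$

The $\chi^2$ divergence per sample is therefore $O(\delta^{2m})$. For small $c$, the laws of the $N$ samples are within $1/2$ in total variation.

Suppose $\ell(\mathbf B)<\delta/2$. After exchanging rows if necessary, $|b_{12}/b_{11}|<\delta/2$. The same ratio for $\mathbf{BT}$ lies in $(\delta/2,1)$, so $\ell(\mathbf{BT})>\delta/2$. Hence, under one of the two hypotheses, any estimator has cross-talk at least $\delta/2$ with probability at least $1/4$. ∎

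### B. One Contaminating Pair

Taking $F=G=1$ and $m=1$ gives the lower bound $cN^{-1/2}$ in (3) and (4). Next put $z=\delta yD$ and take

$$F=1-z/2,\qquad G=1+z/2.$$

Then $e^zF=G+O(z^3)$. For $\delta\le c\epsilon$, Lemma 1 with $\nu=\epsilon/2$ places $[F]$ and $[G]$ in $\mathcal P(\epsilon)$. Lemma 2 with $m=3$ and $\delta=c\min\{\epsilon,N^{-1/6}\}$ completes the lower bound in (3).

For (5) we need an example in which both nominal pairs are even. Let $\nu=\epsilon/4$, and choose $\kappa>0$ so that $u=\kappa y$ satisfies $|u|\le\nu/2$ on the support of $f_2$. On that support the following weights are positive:

$$\begin{aligned}
w_0&=1-2\nu+u^2/2, & w_1&=2\nu+u-u^2/2,\\
\tilde w_0&=1-\nu-u^2/4, & \tilde w_1&=\nu+u+u^2/4.
\end{aligned}$$

Put $\zeta=\delta D/\kappa$, so that $z=u\zeta$, and define

$$\begin{aligned}
F&=w_0(1+k_0\zeta^2)+w_1(1+\zeta),\\
G&=\tilde w_0(1+k_1\zeta^2)+\tilde w_1(1+2\zeta+k_2\zeta^2).
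\end{aligned}$$

We compare powers of $\zeta$ in $e^{u\zeta}F$ and $G$. Both constant terms equal $1+u$. The linear terms agree because $u(1+u)+w_1=2\tilde w_1$. The quadratic terms agree if

$$k_1\tilde w_0+k_2\tilde w_1-k_0w_0=\tfrac12u^2(1+u)+uw_1=2\nu u+\tfrac32u^2.$$

The cubic terms on the right have cancelled. Since $w_0,\tilde w_0,\tilde w_1$ form a basis of the polynomials in $u$ of degree at most two, suitable constants $k_0,k_1,k_2$ exist.

For $\delta\le c(\epsilon)$, each of the four polynomials in $\zeta$ maps $f_1$ to a pdf close to $f_1$. The total mass is $\int(1+u)f_2=1$, because $f_2$ is even. The terms with $w_0$ and $\tilde w_0$ are even in both variables, and their normalized factors are within $r/2$ of $f_1,f_2$. The remaining terms have weight at most $3\nu\le\epsilon$. Thus $[F],[G]\in\mathcal P_{\rm nom}(\epsilon)$, and Lemma 2 with $m=3$ gives the lower bound in (5).

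This rules out the usual trade-off between speed and variance, for (2) and for every other adaptive rule.

**Corollary.** *Let the reference pdfs be even and $0<\epsilon\le r$. No family of on-line algorithms indexed by a step size $\mu$ can satisfy*

$$\mathsf E[\ell(\mathbf B_t\mathbf A)^2]\le C(e^{-c\mu t}+\mu)$$

*for all $t$ and all small $\mu$, uniformly over $f\in\mathcal P_{\rm nom}(\epsilon)$ and over $\mathbf A$ in a neighborhood of $\mathbf I$.*

*Proof.* The choice $t=N$, $\mu=(\log N)/(cN)$ would give mean square cross-talk $O(N^{-1}\log N)$. The two hypotheses above have mixing matrices tending to $\mathbf I$, and they force at least a constant times $N^{-1/3}$. ∎

### C. Several Contaminating Pairs

*Proof of Theorem 3.* Let $\Pi$ be the numerator of the diagonal Padé approximant to $e^z$ of degree $K-1$. Thus $\Pi(0)=1$ and $e^z\Pi(-z)=\Pi(z)+O(z^{2K-1})$. The general bound follows from Lemmas 1 and 2 with $F=\Pi(-z)$, $G=\Pi(z)$, $n=K-1$ and $m=2K-1$.

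For $K=3$, set $\lambda=1/\sqrt{129}$ and

$$a_1=\frac{\lambda-1}2,\quad b_1=\frac{\lambda+1}2,\quad a_2=\frac{1-3\lambda}{12},\quad b_2=\frac{1+3\lambda}{12},\quad k=\frac{\lambda(\lambda^2-1)}{96}.$$

Let $u=\delta^{3/2}D^3$ and $v=k\delta^{3/2}y^3$, so that $uv=kz^3$. Define

$$\begin{aligned}
F&=1+\frac z{a_1}(a_1+u)(a_1+v)+\frac{z^2}{a_2}\Big(a_2-\frac u2\Big)\Big(a_2-\frac v2\Big),\\
G&=1+\frac z{b_1}(b_1+u)(b_1+v)+\frac{z^2}{b_2}\Big(b_2+\frac u2\Big)\Big(b_2+\frac v2\Big).
\end{aligned}$$

Each is $1$ plus two products of a polynomial in $D$ and a polynomial in $y$, and each product contains the factor $\delta D$. So Lemma 1 applies with $n=2$ when $\delta\le c\epsilon$. Expanding,

$$\begin{aligned}
F&=1+a_1z+a_2z^2+\frac k{a_1}z^4+\frac k{4a_2}z^5+(u+v)z(1-z/2),\\
G&=1+b_1z+b_2z^2+\frac k{b_1}z^4+\frac k{4b_2}z^5+(u+v)z(1+z/2).
\end{aligned}$$

In $e^zF-G$, the terms containing $u+v$ contribute $(u+v)O(z^4)=O(\delta^{11/2})$. Among the other terms, substitution shows that the coefficients of $1,z,\dots,z^4$ vanish. The coefficient of $z^5$ is

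$$\frac1{120}+\frac{a_1}{24}+\frac{a_2}6+\frac k{a_1}+\frac k{4a_2}-\frac k{4b_2}=\frac1{720}+\frac{\lambda^2}{6(9\lambda^2-1)}=0.$$

Lemma 2 therefore applies with $m=11/2$. ∎

## IV. Attainable Accuracy

The last example shows that cancellations can go beyond the Padé construction. The main work is to exclude this for a single contaminating pair.

We identify a pdf with its law, and write $\mathbf CP$ for the law of $\mathbf CS$ when $S\sim P$. Let $d(P,Q)$ be the supremum of $|P(J)-Q(J)|$ over all products $J$ of two intervals.

**Lemma 3.** *Assume Condition A. There is $c>0$ such that, for all sufficiently small $r$, all $\epsilon\le r$, all $P\in\mathcal P(\epsilon)$, $Q\in\mathcal M(\epsilon)$ and all invertible $\mathbf C$,*

$$d(\mathbf CP,Q)\ge c\,\ell(\mathbf C)^3.\tag{6}$$

*If $P$ and $Q$ are both products, or both quadrantally symmetric, then*

$$d(\mathbf CP,Q)\ge c\,\ell(\mathbf C).\tag{7}$$

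*Proof.* See the Appendix. ∎

*Proof of the upper bounds in Theorem 2.* Let $\hat P_N$ be the empirical law of the observations and put

$$\Phi(\mathbf B)=\inf_{Q\in\mathcal M(\epsilon)}d(\mathbf B\hat P_N,Q).$$

Enumerate the invertible rational matrices. Let $\hat{\mathbf B}$ be the first one at which $\Phi$ exceeds its infimum over these matrices by less than $N^{-1/2}$.

Let $P$ be the source law and $\Delta_N=\sup_{\mathbf B}d(\mathbf B\hat P_N,\mathbf{BA}P)$. The sets involved are intersections of at most four half-planes, so they form a Vapnik–Chervonenkis class. For any such class the expected uniform deviation is $O(N^{-1/2})$, whatever the law [13, Chs. 3–4]. Hence $\mathsf E\Delta_N\le CN^{-1/2}$.

Since $P$ has a pdf, $d(\mathbf{BA}P,P)\to0$ as $\mathbf B\to\mathbf A^{-1}$. The infimum of $\Phi$ is therefore at most $\Delta_N$, and some $Q\in\mathcal M(\epsilon)$ satisfies

$$d(\hat{\mathbf B}\mathbf AP,Q)\le2\Delta_N+N^{-1/2}.$$

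By (6) and Jensen's inequality, the expected cross-talk is at most $CN^{-1/6}$. Replacing $P$ and $Q$ by their nominal products changes the distance by at most $2\epsilon$, so (7) also gives the bound $C(N^{-1/2}+\epsilon)$. These two bounds yield (3) and (5). For (4), restrict the infimum defining $\Phi$ to quadrantally symmetric $Q$ and use (7). ∎

## V. Examples

We first check Condition A for four standard pdfs.

For the Laplace pdf, the singular parts of $h'',h''',h''''$ at the origin are linearly independent, so these three cannot occur in a linear relation. What remains is an identity between a polynomial and $(a+bx)\,\mathrm{sgn}\,x$, which forces both to vanish.

For the uniform pdf, $h',\dots,h''''$ and $xh'$ are independent combinations of point masses at the endpoints and their derivatives. The $x^jh$ are independent ordinary functions.

For logistic and Student pdfs, $h^{(j)}/h$ has poles of exact order $j$ at two conjugate complex points. These poles eliminate first $h'''',h''',h''$ and then $(a+bx)h'$, leaving a polynomial identity.

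Our last example shows that Condition A cannot be replaced by the classical requirement that at most one source be Gaussian. Let $\phi$ be the standard normal pdf, and take $f_1^\circ=\phi$ and $f_2^\circ(y)=\frac12[\phi(y-1)+\phi(y+1)]$. A rotation by a small angle $\delta$ turns their product into

$$\tfrac12\sum_\pm\phi(x\mp\sin\delta)\,\phi(y\mp\cos\delta)=f_1(x)f_2(y)\big[1+\tanh(x\sin\delta)\tanh(y\cos\delta)\big],$$

where $f_1,f_2$ now denote the marginals. Clip the first hyperbolic tangent at $\pm\epsilon/6$. By Lemma 1, the result lies in $\mathcal P(\epsilon)$ when $\delta\le c\epsilon$.

The clipping acts only where $|x|>\epsilon/(6\delta)$. For $N\ge2$ and $\delta=c\epsilon/\sqrt{\log N}$, it changes the law by at most $1/(2N)$ in total variation. The last paragraph of the proof of Lemma 2 applies equally to a rotation. For this reference pair and $0<\epsilon\le r$, we obtain

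$$R_N(\mathcal P(\epsilon))\ge c\,\epsilon/\sqrt{\log N}.$$

## VI. Conclusion

In the contamination model of [1], with small $\epsilon>0$ and nominal sources near a pair satisfying Condition A, symmetry can be dropped at an exactly determined cost. As $\delta\to0$, reaching cross-talk $\delta$ in the worst case takes order $\delta^{-6}$ samples in place of $\delta^{-2}$. The lower bound applies to every method. Our matching estimator is off-line, and we make no claim about its computational cost. Finding an adaptive rule with the same rate remains open, as does the exact exponent for two or more contaminating pairs.

## Appendix

### An Auxiliary Inequality

We use exterior products in a complex Hilbert space with their usual norm. Thus $\|v_1\wedge\dots\wedge v_k\|$ equals $\|v_1\wedge\dots\wedge v_{k-1}\|$ times the distance of $v_k$ from the span of the other vectors. The symmetrization in the next proof is the one behind Hirota's bilinear derivatives [15].

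**Lemma 4.** *Let $Y$ be a bounded operator and let $q^\circ,Yq^\circ,\dots,Y^4q^\circ$ be linearly independent. There is $c>0$ such that, for all $q$ near $q^\circ$, all vectors $b,\tilde b$ and all $0<\delta\le1$,*

$$\sup_{t\in\mathbb C,\ |t|\le\delta}\|q\wedge\tilde b\wedge e^{tY}q\wedge e^{tY}b\|\ge c\,\delta^3\|q\wedge\tilde b\wedge b\|.$$

*Proof.* Consider

$$\Gamma(t)=e^{-tY}q\wedge e^{-tY}\tilde b\wedge e^{tY}q\wedge e^{tY}b=\sum_j\Gamma_j(\tilde b,b)\,t^j.$$

It is obtained from the expression in the lemma, evaluated at $2t$, by applying $e^{-tY}$ to every factor. By Cauchy's estimates it suffices to prove

$$\|\Gamma_1\|+\|\Gamma_3\|\ge c\,\|q\wedge\tilde b\wedge b\|.\tag{8}$$

Exchanging $b$ and $\tilde b$ turns $\Gamma(t)$ into $\Gamma(-t)$. Hence $\Gamma_1$ and $\Gamma_3$ are alternating bilinear maps, and they vanish when an argument equals $q$. We may therefore assume that $b,\tilde b$ are orthonormal and orthogonal to $q$, and that $b\perp Yq$.

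If (8) fails, there is a sequence of such vectors with $q\to q^\circ$ and $\Gamma_1,\Gamma_3\to0$. Write $q_j=Y^jq$. Since $\Gamma_1=2\,q\wedge\tilde b\wedge q_1\wedge b$, the distance of $q_1$ from $\mathrm{span}(q,\tilde b)$ tends to zero. By bilinearity, $\Gamma_3(q_1,b)\to0$. Expanding the exponentials gives

$$\Gamma_3(q_1,b)=q\wedge q_1\wedge\big(2\,q_2\wedge Yb-\tfrac23\,q_3\wedge b\big).\tag{9}$$

Multiplying by $q_2$ shows that $q\wedge q_1\wedge q_2\wedge q_3\wedge b\to0$. Along a subsequence, therefore, $b\to\sum_{j=0}^3x_jY^jq^\circ$. In the limit, (9) becomes

$$q^\circ\wedge Yq^\circ\wedge Y^2q^\circ\wedge\big(\tfrac83x_2Y^3q^\circ+2x_3Y^4q^\circ\big)=0.$$

Thus $x_2=x_3=0$. This is impossible, since the limit of $b$ is a unit vector orthogonal to $q^\circ$ and $Yq^\circ$. ∎

### Proof of Lemma 3

Suppose the lemma is false. Then there is a sequence of triples $(P,Q,\mathbf C)$, with $r\to0$ and $\ell(\mathbf C)>0$, along which $d(\mathbf CP,Q)=o(\ell(\mathbf C)^3)$. In the cases covered by (7) we have instead $d(\mathbf CP,Q)=o(\ell(\mathbf C))$. We suppress the index and pass to subsequences freely. With $P^\circ=f_1^\circ f_2^\circ$, we have $d(P,P^\circ)\to0$.

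**Step 1: Reduction to $\mathbf C$ near the identity.** Applying the same non-mixing matrix to $\mathbf C$ and to $Q$ affects none of the hypotheses. So we may give $\mathbf C$ unit rows and assume $\mathbf C\to\mathbf C^\circ$. Then $\mathbf C^\circ P^\circ$ is a weak limit of product laws, hence a product law.

The Darmois–Skitovich theorem [14, Theorem 3.1.1] states that if two linear forms in independent variables are independent, then any variable occurring in both is Gaussian. Condition A excludes Gaussian pdfs, and neither row of $\mathbf C^\circ$ is zero. Hence $\mathbf C^\circ$ is non-mixing, and we may assume $\mathbf C\to\mathbf I$.

By the inverse function theorem, a further scaling of the rows gives

$$\mathbf C=\exp\begin{bmatrix}0&\alpha\\ \beta&0\end{bmatrix},\qquad \alpha,\beta\to0.$$

After exchanging the sources if necessary, $|\beta|\le|\alpha|$ and $\beta/\alpha\to\theta$ for some $\theta$. Then $\ell(\mathbf C)\asymp|\alpha|$.

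**Step 2: A Hilbert space setting.** Let $p^\circ(\xi)=\int e^{i\xi x}f_1^\circ(x)\,dx$ and $q^\circ=f_2^\circ$. Denote multiplication by the variable by $Y$, and differentiation by $\partial$. Condition A is invariant under the Fourier transform, so it holds for $p^\circ$ and $q^\circ$. Since it involves finitely many distributions, it still holds after restriction to a sufficiently large bounded open interval $I$. Every appeal to linear independence below refers to this fact.

Let $\mathcal H$ be the dual of the complex Sobolev space $H_0^6(I)$. The operator $Y$ is bounded on $\mathcal H$. We regard a finite signed measure $Z$ on the plane as the bilinear form

$$Z(\varphi,\psi)=\int\hat\varphi(x)\psi(y)\,dZ,\qquad \hat\varphi(x)=\int_Ie^{i\xi x}\varphi(\xi)\,d\xi,$$

on $H_0^6(I)$, with the operator norm. Then $P^\circ=p^\circ\otimes q^\circ$, while $P$ and $Q$ have rank at most two.

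Integration by parts in both variables shows that, for any laws $Z,Z'$,

$$\|Z-Z'\|+\|(\partial\otimes\partial)(Z-Z')\|\le C\,d(Z,Z').$$

On test functions, the generator of $\mathbf C$ is $\alpha y\partial_x+\beta x\partial_y$. On forms it acts as

$$L=i\alpha\,Y\otimes Y+i\beta\,\partial\otimes\partial.$$

For $j,k\le4$, the functions $x^j\hat\varphi^{(k)}$ and $y^j\psi^{(k)}$ are uniformly bounded when $\varphi,\psi$ lie in the unit ball. Hence every product of at most four factors $Y\otimes Y$ or $\partial\otimes\partial$ maps probability laws to uniformly bounded forms. No moments are needed for this. Taylor's formula now gives, in norm,

$$\mathbf CP=\sum_{j=0}^3\frac{L^jP}{j!}+O(\alpha^4).\tag{10}$$

We will repeatedly use the following fact: if $u_1,\dots,u_k$ converge to linearly independent vectors, then $\|\sum_j u_j\otimes v_j\|\ge c\max_j\|v_j\|$.

**Step 3: Proof of (7).** In this case (10) yields

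$$\frac{Q-P}{i\alpha}\to Yp^\circ\otimes Yq^\circ+\theta\,\partial p^\circ\otimes\partial q^\circ.\tag{11}$$

Choose $\varphi$ annihilating $p^\circ$ and $\partial p^\circ$, with $Yp^\circ(\varphi)=1$. Choose $\psi$ in the same way for $q^\circ$. The right side of (11) equals $1$ at $(\varphi,\psi)$.

If $P,Q$ are products, perturb $\varphi$ and $\psi$ by $o(1)$ so that they annihilate the first factor of $P$ and the second factor of $Q$, respectively. If $P,Q$ are quadrantally symmetric, then $p^\circ,q^\circ$ are even, and we may take $\varphi,\psi$ odd. In both cases the left side of (11) vanishes, a contradiction.

From now on we treat (6), so $Q=\mathbf CP+o(\alpha^3)$ in norm.

**Step 4: Eliminating one contaminating factor.** Fix $\varphi_0\in C_c^\infty(I)$ annihilating $Yp^\circ$ and $\partial p^\circ$, with $p^\circ(\varphi_0)=1$. Fix $\psi_0$ in the same way for $q^\circ$. Put

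$$p=P(\cdot,\psi_0),\qquad q=P(\varphi_0,\cdot)/P(\varphi_0,\psi_0),$$

and define $\tilde p,\tilde q$ likewise from $Q$. One step of Gaussian elimination lowers the rank by one, so

$$P=p\otimes q+\rho\,a\otimes b,\qquad Q=\tilde p\otimes\tilde q+\tilde\rho\,\tilde a\otimes\tilde b.$$

Here $a,\tilde a$ are unit vectors vanishing on $\varphi_0$, and $b,\tilde b$ are unit vectors vanishing on $\psi_0$. If a remainder is zero, we choose any such vectors. We have $p\to p^\circ$, $q\to q^\circ$ and $\rho,\tilde\rho\to0$. Also $\tilde p-p$ and $\tilde q-q$ are $O(\alpha)$.

Let $\pi$ be the orthogonal projection whose kernel is the plane $W=\mathrm{span}(\tilde q,\tilde b)$. Define

$$U(t)=\pi e^{tY}q,\qquad V(t)=\pi e^{tY}b,\qquad \Omega(t)=V(t)\wedge U(t),$$

with Taylor coefficients $U_j,V_j,\Omega_j$. We need the three scales

$$\sigma=\|V_0\|,\qquad \tau=\sigma+|\alpha|,\qquad \gamma=|\alpha|^3+|\beta|.$$

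The terms of (10) that contain $\beta$ add up to $i\beta\,\partial p^\circ\otimes\partial q^\circ+o(\gamma)$. Applying $\pi$ to the second factor annihilates $Q$ and leaves

$$\sum_{j\ge0}(i\alpha)^j\big(Y^jp\otimes U_j+\rho\,Y^ja\otimes V_j\big)+i\beta\,\partial p^\circ\otimes\pi\partial q^\circ=o(\gamma).\tag{12}$$

The terms containing $\rho$, the terms with $j\ge2$, and the right side are all $o(\tau)$. Independence of $p^\circ,Yp^\circ,\partial p^\circ$ therefore gives

$$U_0=o(\tau),\qquad \alpha U_1=o(\tau).\tag{13}$$

Next apply to (12) the operator $\sum_{k\ge0}(i\alpha)^kY^k\otimes(V_k\wedge\cdot)$, whose norm is $O(\tau)$. All terms containing $a$ cancel, because $\sum_{j+k=m}V_k\wedge V_j=0$. Terms of size $O(\alpha^5)$ or $O(\beta\alpha^2)$ are $o(\gamma\tau)$. What remains is

$$\sum_{m=0}^4(i\alpha)^mY^mp\otimes\Omega_m+i\beta\sum_{k=0}^1(i\alpha)^kY^k\partial p^\circ\otimes(V_k\wedge\pi\partial q^\circ)=o(\gamma\tau).$$

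The seven first factors have independent limits. Consequently

$$\alpha^m\Omega_m=o(\gamma\tau)\quad(m\le4),\qquad\text{and so}\quad\sup_{|t|\le2|\alpha|}\|\Omega(t)\|=o(\gamma\tau),\tag{14}$$

$$\beta\,V_0\wedge\pi\partial q^\circ=o(\gamma\tau),\qquad \alpha\beta\,V_1\wedge\pi\partial q^\circ=o(\gamma\tau).\tag{15}$$

We record one further consequence. Suppose $\sigma=O(\alpha)$. Then $V_0\to0$, and $U_0,U_1\to0$ by (13). So $W\to\mathrm{span}(q^\circ,Yq^\circ)$, and $\pi$ converges to the corresponding projection $\pi^\circ$. The unit vector $b$ approaches this plane and vanishes on $\psi_0$, so it converges to a nonzero multiple of $Yq^\circ$. Thus

$$\sigma=O(\alpha)\quad\Longrightarrow\quad V_1\to\text{a nonzero multiple of }\pi^\circ Y^2q^\circ\ne0.\tag{16}$$

**Step 5: The case $\beta=O(\alpha^3)$.** Here $\gamma\asymp|\alpha|^3$. Take $t_0=0$ if $\sigma/|\alpha|$ is bounded below, and $t_0=\alpha$ if $\sigma=o(\alpha)$. In both cases $\|V(t_0)\|\asymp\tau$, where the second case uses (16).

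By (13), $U(t_0)=o(\tau)$. By (14), its component orthogonal to $V(t_0)$ is $o(\alpha^3)$. So there are scalars $\lambda\to0$ with $U(t_0)+\lambda V(t_0)=o(\alpha^3)$. Define

$$b_*=e^{t_0Y}b,\qquad q_*=(1-\pi)e^{t_0Y}(q+\lambda b)=e^{t_0Y}(q+\lambda b)+o(\alpha^3).$$

Then $q_*\in W$ and $q_*\to q^\circ$. Uniformly for $|t|\le|\alpha|$, we have $V(t+t_0)=O(\tau)$, and so

$$\pi e^{tY}b_*\wedge\pi e^{tY}q_*=\Omega(t+t_0)+o(\alpha^3\tau)=o(\alpha^3\tau).$$

Now apply Lemma 4 to $q_*$, $b_*$ and a unit vector of $W$ orthogonal to $q_*$. It shows that the supremum of the norm of the left side is at least $c|\alpha|^3\|\pi b_*\|$. Since $\|\pi b_*\|=\|V(t_0)\|\asymp\tau$, this is a contradiction.

**Step 6: The case $|\beta|/|\alpha|^3\to\infty$.** Here $\gamma\sim|\beta|$. We first locate the contaminating factors.

If $\sigma=O(\alpha)$, the second relation in (15) gives $V_1\wedge\pi\partial q^\circ\to0$. By (16), this contradicts the independence of $q^\circ,Yq^\circ,Y^2q^\circ,\partial q^\circ$. Hence $\tau\sim\sigma$.

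Put $v=V_0/\sigma$. The first relation in (15) gives $v\wedge\pi\partial q^\circ\to0$. By (14), $\Omega_1=V_0\wedge U_1+V_1\wedge U_0=o(\sigma)$. Since $U_0=o(\sigma)$, we also get $v\wedge\pi Yq^\circ\to0$.

Thus $Yq^\circ$ and $\partial q^\circ$ are within $o(1)$ of $\mathrm{span}(\tilde q,\tilde b,b)$. Evaluation at $\psi_0$ shows that the coefficient of $\tilde q$ in these approximations tends to zero. Step 4 and the present argument apply equally with the two tensor factors exchanged. We conclude that

$$\mathrm{span}(b,\tilde b)\to\mathrm{span}(Yq^\circ,\partial q^\circ),\qquad \mathrm{span}(a,\tilde a)\to\mathrm{span}(Yp^\circ,\partial p^\circ).\tag{17}$$

From here on, forms are evaluated only on convergent sequences of test functions drawn from fixed finite-dimensional subspaces of $C_c^\infty(I)$. On these, (10) implies $Q-P=\frac12L(P+Q)+O(\alpha^3)$. Put

$$\bar p=\tfrac12(p+\tilde p),\qquad \bar q=\tfrac12(q+\tilde q),$$

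$$M_-=\tilde\rho\,\tilde a\otimes\tilde b-\rho\,a\otimes b,\qquad M_+=\tfrac12(\tilde\rho\,\tilde a\otimes\tilde b+\rho\,a\otimes b),\qquad \eta=\|M_+\|.$$

Since $\frac12(P+Q)=\bar p\otimes\bar q+M_++O(\alpha^2)$, we obtain

$$(\tilde p-p)\otimes\bar q+\bar p\otimes(\tilde q-q)+M_-=i\alpha\,Y\bar p\otimes Y\bar q+i\beta\,\partial\bar p\otimes\partial\bar q+LM_++O(\alpha^3).\tag{18}$$

Choose $\varphi_1,\varphi_2$ annihilating $\bar p$ and dual to $Y\bar p,\partial\bar p$. Choose $\psi_1,\psi_2$ in the same way for $\bar q$. On these test functions, (18) says that $M_-$ has the $2\times2$ matrix

$$\mathrm{diag}(i\alpha,i\beta)+O(|\alpha|\eta+|\alpha|^3).$$

The matrices of $M_-$ and $2M_+$ are the difference and the sum of two matrices of rank at most one. Hence $\det M_-=-4\det M_+=O(\eta^2)$. If $\eta=O(\alpha^2)$, this gives $\alpha\beta=O(\alpha^4)$, contrary to the present case. So $\alpha^2=o(\eta)$, and the remainder in (18) is $o(\alpha\eta)$. By (17),

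$$M_+/\eta\to M^\circ\in\mathrm{span}(Yp^\circ,\partial p^\circ)\otimes\mathrm{span}(Yq^\circ,\partial q^\circ),\qquad M^\circ\ne0.$$

Let $\varphi^\circ\in C_c^\infty(I)$ annihilate $p^\circ,Yp^\circ,\partial p^\circ$, and let $\psi^\circ$ do the same for $q^\circ$. By (17), there are $\varphi\to\varphi^\circ$ annihilating $\bar p,a,\tilde a$, and $\psi\to\psi^\circ$ annihilating $\bar q,b,\tilde b$. Evaluating (18) at $(\varphi,\psi_1)$ and at $(\varphi,\psi_2)$ gives

$$\alpha\,Y\bar p(\varphi)=O(\alpha\eta),\qquad \beta\,\partial\bar p(\varphi)=O(\alpha\eta).$$

Both $Y\bar q(\psi)$ and $\partial\bar q(\psi)$ tend to zero. Evaluating (18) at $(\varphi,\psi)$ therefore gives $LM_+(\varphi,\psi)=o(\alpha\eta)$. In the limit,

$$\big[(Y\otimes Y+\theta\,\partial\otimes\partial)M^\circ\big](\varphi^\circ,\psi^\circ)=0$$

for all such $\varphi^\circ,\psi^\circ$. So the bracketed tensor vanishes when its first factor is taken modulo $p^\circ,Yp^\circ,\partial p^\circ$ and its second modulo $q^\circ,Yq^\circ,\partial q^\circ$.

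In the first quotient $Y\partial p^\circ=\partial Yp^\circ$, and $Y^2p^\circ,Y\partial p^\circ,\partial^2p^\circ$ are independent. The same holds in the second. We may thus treat the operators as four commuting variables $Y_1,\partial_1,Y_2,\partial_2$. The bracketed tensor is then the product of $Y_1Y_2+\theta\,\partial_1\partial_2$ and the nonzero polynomial representing $M^\circ$. A product of nonzero polynomials is nonzero. This last contradiction proves (6). ∎
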